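\documentclass{article}

\usepackage{fullpage}
\usepackage{charter}
\usepackage[american]{babel}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lem}[theorem]{Lemma}

\newcommand{\equals}{\stackrel{\mathrm{def}}{=}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pred}{\operatorname{pred}}

\title{Predictability of Precedence-Constrained Jobs on Multiprocessors:\\ Independent versus Correlated Execution Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scheduler is \emph{predictable} if shortening some jobs never delays the start or the completion of any job. We study the cost of this property for preemptive, non-clairvoyant schedulers of $n$ precedence-constrained jobs released together on $m$ identical processors. Let $W$ be the total work and $L$ the critical path length. If the execution times are \emph{independent}, with known distributions, then every precedence graph has a predictable scheduler, using processor sharing, with expected makespan at most $(1+o(1))\,\E W/m+n^{o(1)}\,\E L$. If they may be \emph{correlated}, then for all fixed $m$ and $\varepsilon>0$ there are instances with $W/L=n^{\Omega(1)}$ on which every predictable scheduler needs time $(1-\varepsilon)W$, almost as much as a single processor. For fork-join graphs, the best worst-case competitive ratio of a predictable scheduler is $\Theta(m/\log m)$.
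\end{abstract}

\sloppy

\section{Introduction}\label{sec:intro}

A parallel real-time application is commonly described by a \emph{precedence graph}: a job may start only when its predecessors have completed. The execution requirements of the jobs change from one run to the next. A scheduler is \emph{predictable} if smaller requirements never lead to a later start or a later completion. For such a scheduler, one simulation with upper bounds on the requirements bounds the completion time of every job in every run, and tighter inputs can only improve the result.

Let $W$ be the total work of a run and $L$ the length of its critical path. Graham~\cite{Graham} proved that every work-conserving scheduler on $m$ identical processors completes all jobs by time
\begin{equation}\label{eq:graham}
W/m+L,
\end{equation}
which is at most twice the optimum. He also found that such schedulers have timing anomalies. At the other extreme, running the jobs on one processor in a fixed order is predictable, but takes time $W$. We ask how much of the guarantee~\eqref{eq:graham} a predictable scheduler can keep. The answer depends on the kind of uncertainty.

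\begin{description}
\item[Independent requirements] Each job draws its requirement from its own distribution, independently of the other jobs.
\item[Correlated requirements] The joint distribution is arbitrary, as it may be when several jobs depend on the same input data.
\end{description}

We consider all schedulers that
\begin{itemize}
\item may preempt and migrate jobs at any instant and at no cost, but never run a job on two processors at once;
\item may share a processor among several jobs, and may idle on purpose;
\item are \emph{non-clairvoyant}: they know the graph and the distribution, but learn the actual requirement of a job only when it completes.
\end{itemize}

\paragraph*{Related work.} In the absence of precedence constraints, Fixed-Job Priority (FJP) schedulers are both work-conserving and predictable. This is due to Ha and Liu~\cite{Ha} for identical platforms. Cucu-Grosjean and Goossens~\cite{CG} repaired the proof and extended it to unrelated platforms, and their paper is our starting point.

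With precedence constraints, anomalies are usually removed by restricting the order in which jobs are dispatched. This approach goes back to Manacher~\cite{Manacher}; see~\cite{Voudouris,Zhu} for recent schedulers. In stochastic project scheduling, the non-preemptive \emph{preselective} policies~\cite{IR,MS} play the same role. These works study particular schedulers or classes of schedulers. We know of no published bound on the loss that predictability itself imposes on preemptive schedulers.

Several of our tools come from elsewhere. Blocked jobs pass their share of the platform to predecessors in~\cite{JW}, and the waste of equal sharing is analyzed in~\cite{RS}. We use a concentration inequality of Talagrand~\cite{Talagrand}. Our lower bounds play monotonicity against symmetry, as is done for cost sharing in~\cite{IMM}. The graph of Theorem~\ref{th:corr} adapts the convexity construction of Behrend~\cite{Behrend} and Hesse~\cite{Hesse}. Trees with long jobs along a random path appear in~\cite{GKS}, in a lower bound for uniform machines.

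\paragraph*{This research.} We obtain the following results for $n$ jobs released together on $m$ identical processors.
\begin{enumerate}
\item With independent requirements of known distributions, predictability is compatible with linear speedup. Every graph has a predictable scheduler, using processor sharing, whose expected makespan is at most $(1+o(1))\,\E W/m+n^{o(1)}\,\E L$ (Theorem~\ref{th:indep}). This scheduler stays predictable even if the assumed distributions are wrong. Some dependence on $n$ is necessary (Theorem~\ref{th:iid}).
\item With correlated requirements, predictability can rule out any speedup, already on graphs of polynomial size (Theorem~\ref{th:corr}). This holds even if only the start times, or only the completion times, must be predictable, and only up to a constant factor.
\item On fork-join graphs, the best worst-case competitive ratio is $\Theta(m/\log m)$. Fork-join graphs of polynomial size already force $\Omega(m^{1-\varepsilon})$ (Theorem~\ref{th:fj}).
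\end{enumerate}
The lower bounds concern schedulers that are monotone over a whole range of requirements. They do not concern the weaker property that no run is later than one worst-case run known in advance.

\paragraph*{Organization.} Section~\ref{sec:model} fixes the model. Section~\ref{sec:avail} shows why the argument of~\cite{CG} fails under precedence constraints and gives a substitute. Sections~\ref{sec:indep} and~\ref{sec:corr} treat independent and correlated requirements, and Section~\ref{sec:fj} treats fork-join graphs.

\section{Model and definitions}\label{sec:model}

Let $J$ be a set of $n$ jobs, all released at time $0$, and let $\prec$ be the strict partial order defined by the precedence graph. We write $\pred(v)\equals\{u\mid u\prec v\}$. A \emph{scenario} is a vector $e=(e_v)_{v\in J}$ of positive execution requirements. Scenarios are compared coordinatewise. The weight of a chain is the sum of its requirements. For $Q\subseteq J$, let $L(Q)$ be the largest weight of a chain contained in $Q$, with $L(\emptyset)=0$. We put $L\equals L(J)$ and $W\equals\sum_v e_v$. Logarithms are to base~$2$, and $[K]\equals\{1,\ldots,K\}$.

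\begin{definition}[Schedule]\label{def:sched}
A \emph{schedule} of $e$ on $m$ processors gives each job, at each time $t\ge0$, a rate in $[0,1]$. The rates are measurable in $t$ and sum to at most $m$. Job $v$ \emph{completes} when the integral $x_v(t,e)$ of its rate over $[0,t]$ reaches $e_v$. A job has a positive rate only while it is \emph{ready}, that is, while it is unfinished and all its predecessors have completed.
\end{definition}

We denote by $R_v(e)$ the instant at which $v$ becomes ready, by $S_v(e)\equals\inf\{t\mid x_v(t,e)>0\}$ its start time, and by $F_v(e)$ its completion time. The \emph{makespan} is $T\equals\max_vF_v(e)$. A schedule is \emph{work-conserving} if its total rate is always the smaller of $m$ and the number of ready jobs. The optimal makespan lies between $\max\{W/m,L\}$ and $W/m+L$. The \emph{competitive ratio} of a scheduler on a graph is the supremum, over all scenarios, of its makespan divided by the optimal one.

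A schedule on $m$ uniform or unrelated processors whose execution rates are at most $1$ also satisfies Definition~\ref{def:sched}. Our lower bounds on $T$ therefore hold on those platforms too.

\begin{definition}[Scheduler]\label{def:scheduler}
A \emph{scheduler} for a given graph maps each scenario to a schedule in which all jobs complete, and is non-clairvoyant in the following sense. Suppose that $e'_v=e_v$ for every job with $F_v(e)\le t$, and that $e'_v>x_v(t,e)$ for every other job. Then $x_v(s,e')=x_v(s,e)$ for all $v$ and all $s\le t$.
\end{definition}

\begin{definition}[Predictable scheduler]\label{def:pred}
Let $\lambda\ge1$. A scheduler is \emph{$\lambda$-predictable for completions} if $e'\le e$ implies $F_v(e')\le\lambda F_v(e)$ for all $v$. It is \emph{$\lambda$-predictable for starts} if $e'\le e$ implies $S_v(e')\le\lambda S_v(e)$ for all $v$. It is \emph{predictable} if it has both properties with $\lambda=1$.
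\end{definition}

This is the notion of~\cite{Ha,CG}, required for every choice of the intervals $[e_v^-,e_v^+]$, as it holds there for FJP schedulers. Our lower bounds use only scenarios in a box $[\eta,1]^J$ with $\eta>0$. They also apply to a scheduler that knows this box and is predictable only inside it.

\section{The argument of Cucu-Grosjean and Goossens}\label{sec:avail}

The key lemma of~\cite{CG} says that shortening jobs can only enlarge the set of processors available to a job of lower priority. Under precedence constraints, an early completion may instead make several successors ready. No choice of priorities, fixed or dynamic, repairs this.

\paragraph{Counter-example.} Take $m=2$ and six jobs $a_1,a_2,a_3,b_1,b_2,b_3$, with $a_i\prec b_j$ whenever $i\ne j$. Consider any work-conserving scheduler. If every $a_i$ requires $1/8$ and every $b_i$ requires $1$, then some $b_i$ completes at time $3/2$ or later. For that index $i$, raise the requirement of $a_i$ to $2$. The other two $a$-jobs complete by time $1/4$. From then on $a_i$ and $b_i$ are the only ready jobs, and $b_i$ completes by time $5/4$. So no work-conserving scheduler is predictable on this graph.

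\medskip
A predictable scheduler must thus hold back capacity for jobs that are not yet ready. The next lemma gives a safe way to do so. A \emph{state} is a nonempty set $U\subseteq J$ of unfinished jobs, closed under taking successors. A \emph{rule} gives, in each state $U$, rates $\rho_v(U)$ that respect Definition~\ref{def:sched} and are not all zero. Applying the rates of the current state defines a scheduler. The rule is \emph{monotone} if
\[
v\in U'\subseteq U\quad\Longrightarrow\quad\rho_v(U')\ge\rho_v(U).
\]

\begin{lem}\label{lem:rule}
The scheduler defined by a monotone rule is predictable.
\end{lem}
\begin{proof}
Let $e'\le e$, and let $U'(s)$ and $U(s)$ be the corresponding sets of unfinished jobs at time $s$. Suppose that $F_v(e')>F_v(e)$ for some $v$, and choose such a $v$ with $t=F_v(e)$ smallest. For $s<t$ we then have $v\in U'(s)\subseteq U(s)$. Hence $x_v(t,e')\ge x_v(t,e)=e_v\ge e'_v$, a contradiction.

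It follows that $U'(s)\subseteq U(s)$ for all $s$. As long as a job is unfinished under $e'$, its rate is therefore at least its rate under $e$. This gives $S_v(e')\le S_v(e)$.
\end{proof}

\section{Predictability with independent requirements}\label{sec:indep}

In this section the $e_v$ are independent positive random variables with finite means, and $n\ge16$. We use the parameters
\[
d\equals\Bigl\lceil\sqrt{\log n/\log\log n}\Bigr\rceil,\qquad
p\equals n^{-(d+2)},\qquad
\kappa\equals\lceil3\log(1/p)\rceil,\qquad
B\equals\max\{n^{1/d},\,d\kappa+1\},
\]
and the time scales $D_i\equals\mu B^{-i}$ for $0\le i\le d$, where $\mu\equals2\,\E L$. By Markov's inequality, $\Pr[L\le\mu]\ge1/2$.

We need the following inequality of Talagrand~\cite[Theorem~3.1.1, with $q=2$]{Talagrand}. Let $A$ be an event in a product probability space. Let $f(e)$ be the minimum, over $y,z\in A$, of the number of coordinates $v$ with $e_v\notin\{y_v,z_v\}$. Then $\Pr[f\ge\kappa]\le2^{-\kappa}\Pr[A]^{-2}$.

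\begin{lem}\label{lem:tal}
Let $Q\subseteq J$ satisfy $\Pr[L(Q)\le D]\ge p$. With probability at least $1-p$, there is a set $Y\subseteq Q$ of fewer than $\kappa$ jobs such that $L(Q\setminus Y)\le2D$.
\end{lem}
\begin{proof}
Let $A$ be the event $L(Q)\le D$. Then $\Pr[f\ge\kappa]\le2^{-\kappa}p^{-2}\le p$. If $f(e)<\kappa$, take $y,z\in A$ attaining the minimum, and let $Y$ consist of the jobs $v\in Q$ with $e_v\notin\{y_v,z_v\}$. On $Q\setminus Y$ we have $e_v\le y_v+z_v$, so every chain there has weight at most $2D$.
\end{proof}

\paragraph{The tree.} The scheduler is described by a tree of depth $d$, which depends only on the graph and the distributions. Each node carries a set of jobs. The root has depth $0$ and carries $J$.

Consider a node of depth $i<d$ that carries $Q$. We cut $Q$ into \emph{stages} $Q_1,Q_2,\ldots$ as follows. Put $Q_{\ge1}\equals Q$ and, while $Q_{\ge j}$ is nonempty,
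\[
Q_j\equals\bigl\{u\in Q_{\ge j}\bigm|\Pr[L(Q_{\ge j}\cap\pred(u))\le D_{i+1}]\ge p\bigr\},
\qquad Q_{\ge j+1}\equals Q_{\ge j}\setminus Q_j .
\]
The stage $Q_j$ contains the minimal jobs of $Q_{\ge j}$, so the process ends. If $u\in Q_j$, then all predecessors of $u$ in $Q_{\ge j}$ lie in $Q_j$ as well. The node has one child for each $u\in Q$. If $u\in Q_j$, this child belongs to stage $j$ and carries
\[
Q^u\equals\{u\}\cup(Q_{\ge j}\cap\pred(u))\subseteq Q_j .
\]

\paragraph{The rule.} In a state $U$, a node or a stage is \emph{unfinished} if its set meets $U$. The root receives capacity $m$. A node that receives positive capacity is called \emph{active}.
\begin{itemize}
\item An active inner node takes its first unfinished stage, and divides its capacity equally among the unfinished children of that stage.
\item An active leaf gives its capacity to its first unfinished job, in a fixed topological order of $J$.
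\item The rate of a job is the smaller of $1$ and the total capacity that it receives from the leaves.
\end{itemize}

\begin{lem}\label{lem:tree}
These rates form a monotone rule whose total rate is at least $1$.
\end{lem}
\begin{proof}
We claim that when a node is active, every job outside its set that precedes a job in its set has completed. This is trivial at the root. For a child that carries $Q^u\subseteq Q_j$, such a job lies either outside $Q$ or in an earlier stage, so the claim follows by induction. Consequently the leaves give capacity to ready jobs only. Every active node is unfinished, so all the capacity $m$ reaches jobs, and the total rate lies between $1$ and $m$.

Now let $v\in U'\subseteq U$, and suppose that a leaf gives capacity to $v$ in state $U$. All nodes and stages on the path to this leaf contain $v$, so they are unfinished in $U'$. Each of these stages is still the first unfinished one of its node, and it has no more unfinished children than in $U$. Moreover, $v$ is still the first unfinished job of the leaf. So the leaf gives $v$ at least as much capacity in $U'$.
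\end{proof}

\begin{theorem}\label{th:indep}
There is an absolute constant $c$ with the following property. For every precedence graph with $n\ge16$ jobs, every $m$, and all independent requirements with known distributions and finite means, there is a predictable scheduler, using processor sharing, such that
\[
\E T\le\Bigl(1+\frac1{\log n}\Bigr)\frac{\E W}{m}+2^{c\sqrt{\log n\,\log\log n}}\;\E L .
\]
\end{theorem}
\begin{proof}
We use the rule above, which is predictable by Lemmas~\ref{lem:rule} and~\ref{lem:tree}.

\emph{Step 1: good scenarios.} Call a scenario \emph{good} if the following conditions hold. The last two are required for every inner node, with depth $i$ and set $Q$, and for every $j$ and $u\in Q_j$.
\begin{enumerate}
\item[(a)] There is $Y\subseteq J$ with $|Y|\le\kappa$ and $L(J\setminus Y)\le2D_0$.
\item[(b)] There is $Y_u\subseteq Q^u$ with $|Y_u|\le\kappa$ and $L(Q^u\setminus Y_u)\le2D_{i+1}$.
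\item[(c)] If $j\ge2$, then $L(Q_{\ge j-1}\cap\pred(u))>D_{i+1}$.
\end{enumerate}
Each condition fails with probability at most $p$. For (a) this is Lemma~\ref{lem:tal}. For (b), apply that lemma to $Q^u\setminus\{u\}$ and add $u$ to the resulting set. For (c), use $u\notin Q_{j-1}$. There are at most $2n^{d-1}$ inner nodes, hence at most $1+4n^d$ conditions. So the scenario is good with probability at least $1-1/n$.

Fix a good scenario. We give each node $N$ a set $X(N)$ of \emph{exceptional} jobs. The root gets $Y$, and the child of $N$ that carries $Q^u$ gets $(X(N)\cap Q^u)\cup Y_u$. For a node of depth $i$ with set $Q$,
\begin{equation}\label{eq:inv}
|X(N)|\le(i+1)\kappa\qquad\text{and}\qquad L(Q\setminus X(N))\le2D_i .
\end{equation}

\emph{Step 2: an inner node has at most $3B$ stages.} Let $N$ have depth $i<d$ and set $Q$. We claim that every $u\in Q_{\ge j}$ is preceded by a chain in $Q$ made of $j-1$ disjoint segments, each of weight greater than $D_{i+1}$. This is trivial for $j=1$. For $j\ge2$, job $u$ lies in a stage $j'\ge j$. By (c), it is preceded by one such segment inside $Q_{\ge j'-1}\subseteq Q_{\ge j-1}$. Applying the induction hypothesis to the first job of that segment proves the claim.

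If $N$ has $q$ stages, we obtain a chain with $q-1$ segments. At most $d\kappa$ of them meet $X(N)$. By~\eqref{eq:inv}, at most $2D_i/D_{i+1}=2B$ of them avoid $X(N)$. Hence $q\le2B+d\kappa+1\le3B$.

\emph{Step 3: lost time.} Call a job \emph{tiny} if $e_v\le2D_d$, and \emph{saturated} at an instant if its rate is $1$. A job $v$ is saturated for a total time of at most $e_v$. A job that is not saturated uses all the capacity it receives.

For an active node $N$, let $\varphi_N(t)$ be the fraction of its capacity that goes to saturated jobs at time $t$. Put $\gamma\equals1/(d(1+\log n))$. An instant $t$ is \emph{lost} for a node $N$ of depth $i$ if $N$ is active, no tiny job and no job of $X(N)$ is saturated, and
\[
\varphi_N(t)>(d-i)\gamma .
\]
Let $\ell_i$ be the largest total lost time of a node of depth $i$. By~\eqref{eq:inv}, every job of a leaf is tiny or exceptional, so $\ell_d=0$.

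Let $N$ have depth $i<d$ and set $Q$. Call a child $C$ \emph{wasteful} at time $t$ if it is active and $\varphi_C(t)>(d-i-1)\gamma$. Since $\varphi_N$ is the average of $\varphi_C\le1$ over the active children, at least a fraction $\gamma$ of these children are wasteful at every instant lost for $N$.

Suppose that the child carrying $Q^u$ is wasteful at such an instant. Then either the instant is lost for this child, or a job of $Y_u\setminus X(N)$ is saturated. There are at most $\kappa$ such jobs, and each requires at most $2D_i$ by~\eqref{eq:inv}. So, within the time lost for $N$, each child is wasteful for a time of at most $\ell_{i+1}+2\kappa D_i$.

Order the children of one stage by nonincreasing completion time of their sets. Whenever the $k$-th child is active, at least $k$ children are active. Integrating the fraction of wasteful children, we find that the time lost for $N$ during this stage is at most
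\[
\frac1\gamma\sum_{k=1}^n\frac{\ell_{i+1}+2\kappa D_i}{k}\le\frac{1+\log n}{\gamma}\,(\ell_{i+1}+2\kappa D_i).
\]
Put $a\equals3d(1+\log n)^2$. Summing over at most $3B$ stages and using $D_i=BD_{i+1}$ gives
\[
\frac{\ell_i}{D_i}\le a\Bigl(\frac{\ell_{i+1}}{D_{i+1}}+2\kappa B\Bigr),
\qquad\text{and so}\qquad\ell_0\le2\kappa Bd\,a^d\mu .
\]

\emph{Step 4: the makespan.} The instants at which a tiny job or a job of $Y$ is saturated have total length at most $2nD_d+\kappa L\le2\mu+\kappa L$. At every other instant of $[0,T)$ that is not lost for the root, the total rate is at least $(1-d\gamma)m$. Hence, in a good scenario,
\[
T\le\Bigl(1+\frac1{\log n}\Bigr)\frac Wm+\kappa L+(2+2\kappa Bd\,a^d)\mu .
\]
In any scenario, Lemma~\ref{lem:tree} gives $T\le W\le n\mu+\sum_ve_v\mathbf 1[e_v>\mu]$. Moreover,
\[
L\ge\sum_ve_v\,\mathbf 1[e_v>\mu]\;\mathbf 1[e_w\le\mu\text{ for all }w\ne v],
\]
because at most one term is nonzero. The last indicator is independent of $e_v$ and has mean at least $\Pr[L\le\mu]\ge1/2$. Thus $\E\sum_ve_v\mathbf 1[e_v>\mu]\le2\,\E L=\mu$. The scenarios that are not good have probability at most $1/n$, so they contribute at most $2\mu$ to $\E T$. Altogether,
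\[
\E T\le\Bigl(1+\frac1{\log n}\Bigr)\frac{\E W}m+(\kappa+8+4\kappa Bd\,a^d)\,\E L .
\]
The logarithm of the last coefficient is $O((\log n)/d+d\log\log n)=O(\sqrt{\log n\,\log\log n})$.
\end{proof}

\section{Predictability with correlated requirements}\label{sec:corr}

Our lower bounds rest on one lemma. It says that a job chosen at random from a large set $H$ makes almost no progress until some other job of $H$ is ready. Otherwise the scheduler would owe the same progress to every job of $H$ in a shorter scenario, where they all compete.

\begin{lem}\label{lem:wait}
Let $0<\eta<\delta\le1$ and $\tau>0$. Consider a scheduler on $m$ processors that is $\lambda$-predictable for completions. Let $(e,v,H)$ be a random triple, where $e\in[\eta,1]^J$, $H$ is a set of $K$ jobs, $v\in H$ and $e_v\ge\delta$. Suppose that, given $H$, job $v$ is uniform in $H$. Then, with probability at least $1-m\lambda\tau/(\delta K)$,
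\begin{equation}\label{eq:wait}
F_v(e)\ge\min\Bigl\{\tau,\ \min_{w\in H\setminus\{v\}}R_w(e)\Bigr\}+e_v-\delta .
\end{equation}
\end{lem}
\begin{proof}
Let $e^H$ be the scenario equal to $\delta$ on $H$ and to $\eta$ elsewhere. Call $w\in H$ \emph{early} if $F_w(e^H)\le\lambda\tau$. The set of early jobs depends only on $H$, and it has at most $m\lambda\tau/\delta$ elements. It suffices to show that $v$ is early whenever~\eqref{eq:wait} fails.

Let $s$ be the first instant with $x_v(s,e)=\delta$. Rates are at most $1$, so $s\le F_v(e)-(e_v-\delta)$. If~\eqref{eq:wait} fails, then $s<\tau$ and no other job of $H$ has become ready by time $s$. Obtain $e'$ from $e$ by setting $e'_v=\delta$ and $e'_w=\max\{e_w,\delta\}$ for $w\in H\setminus\{v\}$. By Definition~\ref{def:scheduler}, the schedules of $e$ and $e'$ agree up to every $t<s$. By continuity, $F_v(e')=s$. Since $e^H\le e'$, we get $F_v(e^H)\le\lambda s\le\lambda\tau$.
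\end{proof}

\paragraph{Start times.} The lemma has a counterpart for schedulers that are $\lambda$-predictable for starts. \emph{Split} every job $v$ into two jobs $v_1\prec v_2$, with $v_2\prec w_1$ whenever $v\prec w$. Represent a scenario $e\in[\eta,1]^J$ by the requirements $\min\{e_v,\delta\}$ for $v_1$ and $\max\{e_v-\delta,\eta\}$ for $v_2$. Their sum lies between $e_v$ and $e_v+\eta$. Read $R_v$ as $R_{v_1}$ and $F_v$ as $F_{v_2}$. Then~\eqref{eq:wait} holds with the same probability.

To see this, let $e^H$ equal $\delta$ on the jobs $w_1$ with $w\in H$, and $\eta$ elsewhere. If~\eqref{eq:wait} fails, then $v_2$ starts at an instant $s<\tau$, strictly before any $w_1$ with $w\in H\setminus\{v\}$ is ready. Raising the requirements of these jobs $w_1$ to $\delta$ does not change $s$, and yields a scenario that dominates $e^H$. Hence $F_{v_1}(e^H)\le S_{v_2}(e^H)\le\lambda\tau$. At most $m\lambda\tau/\delta$ members of $H$ have this property.

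\medskip
We now build a graph with many antichains $a_1,\ldots,a_k$ in which $a_{i-1}$ precedes all the competitors of $a_i$. Lemma~\ref{lem:wait} then forces the scheduler to treat the antichain as a chain.

\begin{theorem}\label{th:corr}
Let $m,k\ge1$ be integers, $\lambda\ge1$, $0<\varepsilon<1$, and $K\equals\lceil m\lambda k^2/\varepsilon^2\rceil$. There is a graph with $k^3K^4$ jobs and a distribution on scenarios such that:
\begin{enumerate}
\item every scenario of the distribution has $k\le W\le k+\varepsilon$ and $L\le1+\varepsilon$;
\item every scheduler on $m$ processors that is $\lambda$-predictable for completions has $T\ge(1-\varepsilon)k$ with probability at least $1-\varepsilon$.
\end{enumerate}
The same holds, with twice as many jobs, for schedulers that are $\lambda$-predictable for starts.
\end{theorem}
\begin{proof}
Let $\Gamma\equals\mathbb Z_{kK}\times\mathbb Z_{kK^2}$, and let $g(\theta)\equals(\theta,\theta^2)$ for $\theta\in[K]$. The jobs are the $n=k^3K^4$ triples $(i,y,\theta)\in[k]\times\Gamma\times[K]$. The arcs are
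\[
(i,y,\theta)\longrightarrow(i+1,\;y+g(\theta),\;\phi)\qquad\text{for } i<k\text{ and }\phi\ne\theta .
\]
Draw $(y,\theta)$ uniformly from $\Gamma\times[K]$, and put $a_i\equals(i,\,y+i\,g(\theta),\,\theta)$. The jobs $a_1,\ldots,a_k$ require $1$. All other jobs require $\eta\equals\varepsilon/(2n)$.

We first show that the $a_i$ form an antichain. Suppose that a path leads from $a_i$ to $a_j$, with $i<j$. Let $\theta_i,\ldots,\theta_j$ be the third coordinates along it, so that $\theta_i=\theta_j=\theta$. Then
\[
\sum_{l=i}^{j-1}g(\theta_l)=(j-i)\,g(\theta)\quad\text{in }\Gamma .
\]
Read as integers, the coordinates of both sides are positive and smaller than the moduli. So the equality holds in $\mathbb Z^2$, and
\[
\sum_{l=i}^{j-1}(\theta_l-\theta)^2=(j-i)\theta^2-2\theta\,(j-i)\theta+(j-i)\theta^2=0 .
\]
Thus $\theta_i,\ldots,\theta_j$ are all equal. This is impossible, because every arc changes the third coordinate. We conclude that $k\le W\le k+\varepsilon/2$ and $L\le1+\varepsilon/2$.

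For $i\ge2$, let $H_i\equals\{(i,\,y+i\,g(\theta),\,\phi)\mid\phi\in[K]\}$. The pair $(y+i\,g(\theta),\theta)$ is uniform in $\Gamma\times[K]$. So, given $H_i$, job $a_i$ is uniform in $H_i$. Every other job of $H_i$ is a successor of $a_{i-1}$. Apply Lemma~\ref{lem:wait} with $\delta=\varepsilon$ and $\tau=k$, and take a union bound. With probability at least $1-m\lambda k^2/(\varepsilon K)\ge1-\varepsilon$,
\[
F_{a_i}\ge\min\{k,F_{a_{i-1}}\}+1-\varepsilon\qquad\text{for all }2\le i\le k.
\]
Since $F_{a_1}\ge1$, induction gives $F_{a_i}\ge(1-\varepsilon)i$.

For start times, use the split graph. Splitting adds at most $n\eta=\varepsilon/2$ to $W$ and to $L$.
\end{proof}

For fixed $m$, $\lambda$ and $\varepsilon$, these instances have $W/L=\Theta(n^{1/11})$. So Theorem~\ref{th:indep} is false without independence, for every $m\ge2$. The distribution does not depend on the scheduler, so the bound also holds for a random choice among $\lambda$-predictable schedulers.

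\begin{corollary}\label{cor:m}
On arbitrary precedence graphs, the best competitive ratio of predictable schedulers on $m$ identical processors is exactly $m$. The same holds for schedulers that are only $\lambda$-predictable for starts, or only for completions, for any fixed $\lambda$. Graphs of size polynomial in $m$, $\lambda$ and $1/\varepsilon$ force the ratio $(1-4\varepsilon)m$.
\end{corollary}
\begin{proof}
Take $k=\lceil m/\varepsilon\rceil$ in Theorem~\ref{th:corr}. By~\eqref{eq:graham}, the optimal makespan is at most $(k+\varepsilon)/m+1+\varepsilon\le(1+3\varepsilon)k/m$, which gives the lower bound. Conversely, running only the first unfinished job of a fixed topological order is a monotone rule with $T=W$.
\end{proof}

On much larger graphs, correlation is not needed. The next theorem shows that, for $m\ge2$, the coefficient of $\E L$ in Theorem~\ref{th:indep} cannot be replaced by a function of $m$ alone.

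\begin{theorem}\label{th:iid}
For all integers $m,k\ge1$ and all $0<\varepsilon<1$, there is a graph with independent, identically distributed, two-valued requirements such that $k\le\E W\le k+\varepsilon$, $\E L\le1+\varepsilon$, and every predictable scheduler on $m$ processors has $\E T\ge(1-\varepsilon)k$.
\end{theorem}
\begin{proof}
Let $\delta=\varepsilon/2$, and fix $\xi>0$ with $(k+1)\sqrt{3\xi}\le\varepsilon/2$. Choose integers $h$, $K$ and $N$, in this order, so large that
\[
k^2/h\le\xi,\qquad mh^2/(\delta K)\le\xi,\qquad h^2(hK)^h/N\le\xi .
\]
Define sets of labels by $Z_h\equals[N]$ and $Z_i\equals[N]\times\prod_{j>i}Z_j^K$ for $i=h-1,\ldots,1$. A label $z\in Z_i$ thus lists $K$ labels $z_{j,1},\ldots,z_{j,K}\in Z_j$ for every $j>i$.

The jobs of level $i$ are the tuples $(i,\theta,z,b)$ with $\theta\in[K]$, $z\in Z_i$ and $b\in[\,|Z_1|/|Z_i|\,]$. The index $b$ only serves to give all levels the same size. The job $(i,\theta,z,b)$ has an arc to $(j,\phi,z_{j,\phi},b')$ for all $j>i$, all $\phi$ and all $b'$. Let $n$ be the number of jobs. Each job is independently \emph{long}, with requirement $1$, with probability $k/n$. Otherwise it requires $\eta=\varepsilon/(2n)$. The bounds on $\E W$ are immediate.

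Some level contains two long jobs with probability at most $h(k/h)^2\le\xi$. Condition on this not happening, and on the set of levels that contain a long job. Then the long jobs $a_1,\ldots,a_\nu$, listed by increasing level, are independent and uniform in their levels, and $\nu\le h$.

The descendants of a job have at most $(hK)^h$ distinct triples $(j,\phi,z)$, while each level has at least $N$ labels. So the long jobs fail to form an antichain with probability at most $h^2(hK)^h/N\le\xi$.

For $i\ge2$, let $z$ be the label of $a_{i-1}$, write $a_i=(j,\theta,z',b)$, and put
\[
H_i\equals\{a_i\}\cup\{(j,\phi,z_{j,\phi},b)\mid\phi\ne\theta\}.
\]
Whatever the values of $\theta$ and $b$, the $K$ labels in $H_i$ are independent and uniform in $Z_j$. So $H_i$ is independent of $\theta$, and $a_i$ is uniform in $H_i$ given $H_i$. The other jobs of $H_i$ are successors of $a_{i-1}$. Apply Lemma~\ref{lem:wait} with $\tau=h$. As in the proof of Theorem~\ref{th:corr}, we get $T\ge(1-\delta)\nu$, except with probability at most $mh^2/(\delta K)\le\xi$.

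Now remove the conditioning, and let $\nu$ still denote the number of long jobs. Outside an event $\mathcal B$ of probability at most $3\xi$, we have $L\le1+\varepsilon/2$ and $T\ge(1-\delta)\nu$. We always have $L\le\nu+\varepsilon/2$. Since $\E\nu=k$ and $\E[\nu^2]\le(k+1)^2$, the Cauchy--Schwarz inequality gives $\E[\nu\mathbf 1_{\mathcal B}]\le\varepsilon/2$. Therefore $\E L\le1+\varepsilon$ and $\E T\ge(1-\varepsilon/2)(k-\varepsilon/2)\ge(1-\varepsilon)k$.
\end{proof}

\section{Predictability of fork-join graphs}\label{sec:fj}

A \emph{fork-join} (series-parallel) graph is built from single jobs by two operations on disjoint graphs. In $A\,;C$, every job of $A$ precedes every job of $C$. In $A\parallel C$, no constraint is added. These graphs describe programs with nested parallelism. In the worst case, predictability leaves them a logarithmic speedup.

\begin{theorem}\label{th:fj}
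Consider $m$ identical processors.
\begin{enumerate}
\item Every fork-join graph has a predictable scheduler, without processor sharing, such that $T\le W/(1+\lfloor\log m\rfloor)+L$ in every scenario. Its competitive ratio is $O(m/\log m)$.
\item There is a fork-join graph, in fact an out-forest, on which every predictable scheduler has competitive ratio $\Omega(m/\log m)$.
\item For every fixed $\varepsilon>0$, there is a fork-join graph of size polynomial in $m$ on which every predictable scheduler has competitive ratio $\Omega(m^{1-\varepsilon})$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof of the first part]
Give $m$ processors to the root of the expression that defines the graph. A series node passes its processors to its first unfinished operand. A parallel node with $c$ processors \emph{divides} them if both operands are unfinished: the left one gets $\lceil c/2\rceil$ and the right one $\lfloor c/2\rfloor$. Otherwise it passes all of them to the unfinished operand. A job runs at rate $1$ if it receives at least one processor.

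Only ready jobs receive processors. Both $\lceil c/2\rceil$ and $\lfloor c/2\rfloor$ are nondecreasing in $c$ and at most $c$. So, if $v\in U'\subseteq U$, induction along the path from the root shows that $v$ receives at least as many processors in $U'$ as in $U$. The rule is monotone, and Lemma~\ref{lem:rule} applies.

When all ready jobs run, the longest chain of remaining work shrinks at rate $1$. This happens for a time of at most $L$. Suppose instead that some ready job receives no processor. After $l$ divisions on its path, both operands hold at least $\lfloor m/2^l\rfloor$ processors, so the path has more than $\lfloor\log m\rfloor$ divisions. The first $\lfloor\log m\rfloor$ of them produce $1+\lfloor\log m\rfloor$ disjoint unfinished subgraphs. Each holds a processor and therefore runs a job. This happens for a time of at most $W/(1+\lfloor\log m\rfloor)$.
\end{proof}

\begin{proof}[Proof of the second and third parts]
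We may assume that $m$ is large. Let $r,s,h,j$ be positive integers with
\begin{equation}\label{eq:par}
(r(s+1))^h\le m\qquad\text{and}\qquad2^{sj}\ge2m^4 .
\end{equation}
We build a fork-join graph with at most $m2^{rsh}$ jobs that forces the competitive ratio
\begin{equation}\label{eq:ratio}
\frac{r^h}{2^hr^{j-1}+4}.
\end{equation}

\emph{The pattern.} We first define an expression $P(h,j)$. The expression $P(h,0)$ is one \emph{short} leaf. For $j\ge1$, $P(0,j)$ is one \emph{long} leaf. For $h,j\ge1$ we put $P(h,j)\equals C_1$, where $C_{r+1}$ is empty and, for $l\in[r]$,
\[
C_l\equals A\parallel\Bigl(A\parallel\cdots\bigl(A\parallel(P(h-1,j-1)\,;C_{l+1})\bigr)\cdots\Bigr).
\]
Here $A$ occurs $s$ times, each time as a fresh copy of $P(h-1,j)$. These copies are the \emph{guards} of \emph{round} $l$, and the displayed copy of $P(h-1,j-1)$ is the \emph{body} of that round.

The pattern has at most $(r(s+1))^h\le m$ leaves, each below at most $rsh$ parallel nodes. Within the $r$ rounds of $P(h,j)$, a chain meets at most $r$ bodies and one guard. By induction, for $j\ge1$ it contains at most $2^hr^{j-1}$ long leaves.

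Give the whole pattern the interval $[0,r^h]$. Recursively, cut the interval of each copy of $P(\cdot,\cdot)$ that is not a leaf into $r$ equal parts, and give the $l$-th part to the guards and the body of round $l$. We use two facts.
\begin{enumerate}
\item[(i)] Every copy of $P(\cdot,\cdot)$ contains a leaf whose interval ends where its own interval ends. To find it, keep descending into the body of the last round.
\item[(ii)] A leaf whose interval starts at $t>0$ is preceded by a leaf whose interval ends at $t$. Indeed, take the smallest guard or body that contains the leaf and belongs to a round $l\ge2$. Its interval starts at $t$, and it is preceded by the body of round $l-1$, to which (i) applies.
\end{enumerate}

\emph{The graph.} Let $G(x)$ be a single job if $x$ is a leaf, and put
\[
G(A\,;C)\equals G(A)\,;G(C),\qquad G(A\parallel C)\equals\bigl(G(A)\,;G(C)\bigr)\parallel\bigl(G(A)\,;G(C)\bigr).
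\]
Our graph is $G(P(h,j))$. Each parallel node of the pattern thus has two identical \emph{sides}. A job is specified by a leaf $x$ of the pattern and a side at every parallel node above $x$. We call this job a copy of $x$. There are $n\le m2^{rsh}$ jobs.

At every parallel node of the pattern, select one side independently and uniformly. The \emph{true} copy of $x$ takes the selected side where $x$ lies in the right operand, and the other side where $x$ lies in the left operand. The true copies of two leaves take the same sides above their lowest common node. If that node is parallel, they take different sides there. So the true copies are ordered exactly as the leaves of the pattern.

True copies of long leaves require $1$, and true copies of short leaves require $\delta=1/m$. All other jobs require $\eta=1/(mn)$. Then $W\le m+1$ and $L\le2^hr^{j-1}+2$. By~\eqref{eq:graham}, the optimal makespan is at most $2^hr^{j-1}+4$.

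\emph{The competitors.} Let $x$ be a short leaf. It lies in exactly $j$ nested bodies, itself included. Each of them lies in the right operand of the $s$ parallel nodes of its round. Let $\Pi$ be the set of these $sj$ nodes. The left operand of each node of $\Pi$ is a guard whose interval contains the interval of $x$.

Let $H$ be the set of copies of $x$ that agree with the true copy outside $\Pi$. Then $|H|=2^{sj}$, and the true copy is uniform in $H$ given $H$. Let $w$ be another job of $H$, and consider the highest node of $\Pi$ at which $w$ differs from the true copy. At this node and above it, $w$ takes the same sides as the true copies of the leaves of its left operand. Hence $w$ is a successor of all those true copies.

Apply Lemma~\ref{lem:wait} with $\tau=r^h\le m$ to every short leaf. The total failure probability is at most $m^4/2^{sj}\le1/2$. So we can fix a scenario in which~\eqref{eq:wait} holds for all short leaves.

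\emph{The makespan.} We claim that the true copy of a leaf with interval $[t,t']$ completes no earlier than $t'$. We use induction over the leaves, from left to right. For a long leaf, $t'=t+1$, and by (ii) the true copy is not ready before $t$. For a short leaf, (i) and the induction hypothesis show that no other job of $H$ is ready before $t'$, and~\eqref{eq:wait} gives the claim. By (i), $T\ge r^h$, which proves~\eqref{eq:ratio}.

\emph{The parameters.} For the second part, take $h=j=1$, $s=\lceil4\log m\rceil+1$ and $r=\lfloor m/(s+1)\rfloor$. Then~\eqref{eq:par} holds and the ratio is $r/6$. Every series composition has a single job on its left, so the graph is an out-forest.

For the third part, fix $0<\alpha<1/3$. Choose a constant $r$ so large that $s=\lceil17\log r/\alpha\rceil$ satisfies $s+1\le r^\alpha$. Let $h$ be the largest integer with $(r(s+1))^h\le m$, and let $j=\lceil\alpha h\rceil$. Then $m<r^{(1+\alpha)(h+1)}\le r^{4h}$. Hence $2m^4\le r^{17h}\le2^{sj}$, and~\eqref{eq:par} holds. The graph has at most $m^{1+rs}$ jobs. Since $2\le r^\alpha$ and $j-1<\alpha h$, the ratio~\eqref{eq:ratio} is at least
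\[
r^{(1-2\alpha)h}/5=\Omega\bigl(m^{(1-2\alpha)/(1+\alpha)}\bigr)=\Omega(m^{1-3\alpha}).
\]
It remains to take $\alpha\le\varepsilon/3$.
\end{proof}

\section{Conclusion}

Without precedence constraints, predictability comes with every FJP scheduler~\cite{Ha,CG}. With them, its cost depends on how the execution requirements vary. If they are independent with known distributions, a predictable scheduler attains Graham's bound in expectation, up to a factor $1+o(1)$ on the work and $n^{o(1)}$ on the critical path. If they are correlated, there are graphs of polynomial size on which no predictable scheduler does appreciably better than one processor.

Three questions remain open. The best coefficient of $\E L$ in Theorem~\ref{th:indep} is unbounded and at most $n^{o(1)}$, but we do not know whether it is polylogarithmic. Our scheduler uses a tree with up to $n^d$ leaves, and we do not have a polynomial-time version. Finally, our upper bounds are for identical processors, and their extension to uniform and unrelated platforms is still to be found.

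\end{document}
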